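\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,algorithm,cite,url}

\newenvironment{varalgorithm}[1]
  {\algorithm\renewcommand{\thealgorithm}{#1}}{\endalgorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\msg}[1]{\textsc{#1}}

\begin{document}

\title{\LARGE\bf Deterministic Database Allocation in Optimal Time with Transmission Stopping over Anonymous Dynamic Networks with Recurrent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exact data allocation over a synchronous, undirected dynamic network in which every link recurs within windows shorter than an unknown length $l$. Rikos, Hadjicostis and Johansson solved this problem with a randomized algorithm that uses unique IDs and stops transmitting after convergence. Their time bound is exponential in $lD$, where $D$ is the diameter of the union graph. We give a deterministic algorithm that needs no IDs. Each node only has to count time steps and tell its own links apart, and it knows no global parameter. For $n$ nodes and $m$ links, the algorithm (i) computes the exact allocation and falls silent within $O(lD\log(2n/D))$ steps, and (ii) uses $O(m\log n\log l)$ transmissions of logarithmic length. We prove that the time bound is worst-case optimal, up to a constant factor, among deterministic anonymous algorithms, even those with unlimited message length. For deterministic anonymous algorithms without global knowledge, we also show that $\Omega(m)$ transmissions are necessary, and that transmission stopping is impossible if nodes cannot recognize their links.
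\end{abstract}

\section{Introduction}\label{sec:intro}

Devices that jointly store a database should each hold a share proportional to their memory. The right share is determined by one number, the total load divided by the total capacity. In a wireless grid this ratio has to be found with short messages, over links that come and go, and by devices that should stop spending energy once the work is done.

Rikos, Hadjicostis and Johansson \cite{RHJ22} gave an algorithm with all of these features. They assume that the links of a connected nominal graph, of diameter $D$ and maximum degree $\mathcal D_{\max}$, recur in windows shorter than $l$, and that nodes have unique IDs. Their main theorem states that, with any prescribed probability $p<1$, the nodes find the exact allocation and stop transmitting in finite time. Its proof gives a number of steps of order
\begin{equation}\label{eq:old}
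 n\,lD\,(1+\mathcal D_{\max})^{lD}\log\frac1\varepsilon,
 \qquad \varepsilon=1-p^{1/(n-1)} .
\end{equation}
They describe the IDs as necessary for stopping, unless $l$ is known.

With IDs, better time bounds follow from classical methods, since the nodes can elect a leader and add their data along a tree. Without IDs, deterministic election is impossible in general \cite{Ang80}. To our knowledge, all earlier deterministic algorithms for exact averaging in general anonymous networks have either time bounds at least linear in $n$ or messages that carry large descriptions of the network. This holds even for static networks. We show that neither cost is needed.

\vspace{.15cm}\noindent
\textbf{Main Contributions.}
We keep the synchronous undirected model and the recurrence assumption of \cite{RHJ22}. We replace the IDs by private labels that a node gives to its own links.
\begin{itemize}
\item We give a deterministic algorithm that uses no global parameter, computes the exact allocation, and stops transmitting within $O(lD\log(2n/D))$ steps. It makes $O(m\log n\log l)$ transmissions of logarithmic length; see Theorem~\ref{thm:main}.
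\item We prove a matching worst-case lower bound on the time of every deterministic anonymous algorithm, whatever its message length; see Theorem~\ref{thm:time}.
\item For deterministic anonymous algorithms without global knowledge, we show that $m/2$ transmissions are necessary and that the link labels cannot be dropped; see Theorem~\ref{thm:other}.
\end{itemize}

Our algorithm does not try to elect a leader. It covers the network with trees, and each tree computes its own ratio. If adjacent trees always agree, their common ratio is the answer. If two of them disagree, the disagreement breaks symmetry, and we use it to discard a constant fraction of the roots. The lower bound builds two networks of small diameter whose total loads differ by one unit, and in which two nodes see the same thing for many multiples of the diameter.

\section{Notation and Background}\label{sec:notation}

Logarithms are to base two unless a base is shown.

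\vspace{.15cm}\noindent
\textbf{Graph-Theoretic Notions.}
The network is a sequence of simple undirected graphs $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k=0,1,\dots$, on $n\ge2$ nodes. A link is \emph{active} at step $k$ if it lies in $\mathcal E[k]$. The \emph{nominal graph} $\mathcal G=(\mathcal V,\mathcal E)$ consists of all links that are ever active. It has $m$ links and diameter $D$.

\vspace{.15cm}\noindent
\textbf{Node Operation.}
All nodes run the same program, start at step $0$, and can count steps. At step $k$ a node sees which of its links are active and may send one message over each of them. The message is available at the other end at step $k+1$, and the receiver knows on which of its links it came. A \emph{transmission} is one message over one link. Wireless broadcasts are treated in Remark~\ref{rem:wireless}.

\vspace{.15cm}\noindent
\textbf{Modelling of the Database.}
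Node $v_j$ has a capacity $\nu_j\ge1$, an amount $\delta_j\ge0$ of stored data, and an incoming load $\mu_j\ge0$. These are integers below $2^b$. We write $y_j=\mu_j+\delta_j$ and $z_j=\nu_j$.

\section{Problem Formulation}\label{sec:problem}

As in \cite{RHJ22}, the goal is to minimize $\sum_j\frac12 z_j(q-y_j/z_j)^2$ over $q$. The minimizer, and the amount of data that $v_j$ should receive, are
\begin{equation}\label{eq:opt}
 q^*=\frac{\sum_j y_j}{\sum_j z_j},\qquad w_j^*=q^*\nu_j-\delta_j .
\end{equation}
Every node stores a fraction, as a pair of integers. An algorithm \emph{solves the problem by step $K$} if, from step $K$ on,
\begin{itemize}
\item the fraction of every node equals $q^*$, and
\item no node transmits.
\end{itemize}
As in \cite{RHJ22}, a silent node keeps listening and is not required to know that its answer is final.

\section{Anonymous Allocation Algorithm with Transmission Stopping}\label{sec:alg}

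We use two assumptions. The first is that of \cite{RHJ22}.

\begin{assum}\label{as:rec}
The nominal graph is connected. There are an integer $l\ge2$ and instants $0=\tau_0<\tau_1<\cdots$ with $\tau_{h+1}-\tau_h<l$ such that, for every $h$, each link of $\mathcal G$ is active at some step in $[\tau_h,\tau_{h+1})$.
\end{assum}

\begin{assum}\label{as:lab}
Nodes have no IDs. The links of each node carry distinct labels from an ordered set, and these labels do not change. A node learns a label when the link is first active. Labels at different nodes are unrelated.
\end{assum}

The IDs of \cite{RHJ22} provide such labels, so Assumption~\ref{as:lab} asks for less. The third assumption of \cite{RHJ22}, that the data fit into the available memory, concerns the feasibility of \eqref{eq:opt} and is not needed to compute it.

The algorithm has two layers. Algorithm~\ref{alg:round} is a procedure for a static network that works in \emph{rounds}. Algorithm~\ref{alg:main} runs it over the dynamic network, using a \emph{slot} of $\lambda$ steps for each round.

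\textbf{Initialization:} Each node sets $\lambda=1$ and takes $y_j/z_j$ as its fraction.

\textbf{Iteration - Steps 1--3. Adjusting the Slot Length:} A node increases $\lambda$ if it hears of a larger value, if one of its messages has missed its slot, or if it discovers a link late. Each increase restarts Algorithm~\ref{alg:round} at that node.

\textbf{Iteration - Steps 4--5. Computing and Transmitting:} At the beginning of a slot, the node executes one round. The resulting messages wait until their links are active.

\begin{varalgorithm}{1}
\caption{Anonymous Data Allocation (node $v_j$)}\label{alg:main}
\textbf{Initialization:} Set $\lambda:=1$ and $(Y,Z):=(y_j,z_j)$, and reset. To \emph{reset} means to empty the queues of all links, erase the records of Algorithm~\ref{alg:round}, and set the level $i:=-1$ and the candidacy $c:=0$.

\textbf{Iteration:} For $k=0,1,2,\dots$:
\begin{enumerate}
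\item Put the arriving messages in the inbox. If one of them carries a slot length greater than $\lambda$, set $\lambda$ to the greatest such length and reset.
\item If $\lambda$ divides $k$ and some queue is nonempty, double $\lambda$ and reset.
\item Add the active links to the known links. If one of them is new and $k\ge\lambda$, set $\lambda$ to the least power of two greater than $k$ and reset.
\item Delete from the inbox the messages whose slot length is not $\lambda$. If $k$ is a positive multiple of $\lambda$, execute one round of Algorithm~\ref{alg:round} on the inbox, empty the inbox, and put the resulting items in the queues of their links.
\item On each active link with a nonempty queue, send the queue and $\log\lambda$ as one message, and empty the queue.
\end{enumerate}
\textbf{Output:} The fraction $Y/Z$ and the amount $(Y/Z)\nu_j-\delta_j$.
\end{varalgorithm}

\begin{varalgorithm}{1.A}
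\caption{One Round (node $v_j$)}\label{alg:round}
Every item carries the level of its sender. Let $R_i=\lceil6(3/2)^i\rceil$.

\textbf{Entering a level.} Let $i'$ be the largest of $i$, the candidacy $c$ (if there is one), and the levels of the \msg{join} items just received. If $i'>i$, erase all records, set $i:=i'$, and proceed as follows.
\begin{itemize}
\item If $c=i'$, become a \emph{root}, with depth $d:=0$.
\item Otherwise, among the links that just delivered a \msg{join} of level $i'$, take the one with the least label as the \emph{parent}. Set $d$ to one more than the depth in that \msg{join}, and send \msg{child} to the parent.
\item Send \msg{join}$(d)$ on all known links, and drop the candidacy.
\end{itemize}
Record the received items of level $i$ and discard the others. The \emph{children} are the links on which \msg{child} is recorded.

\textbf{Event-triggered rules.} Check these in order. Each is applied at most once per level.
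\begin{enumerate}
\item[R1.] If $d=R_i$ or \msg{deep} is recorded: a non-root sends \msg{deep} to its parent, and a root sets $c:=i+1$.
\item[R2.] If $d<R_i$, \msg{join} is recorded on every known link, and \msg{sum} is recorded from every child: add $(y_j,z_j)$ to the pairs of the children. A non-root sends the result to its parent as \msg{sum}.
\item[R3.] If the node is a root that has applied R2, or has \msg{value} from its parent: store that pair as $(Y,Z)$ and send \msg{value}$(Y,Z)$ on all known links.
\item[R4.] If R3 has been applied, \msg{value} is recorded on every known link, and \msg{flag} from every child: call a link \emph{upward} if its \msg{value}$(Y',Z')$ has $Y'Z>YZ'$. The node is \emph{flagged} if it has an upward link or a flagged child. A non-root tells its parent, by \msg{flag}, whether it is flagged.
\item[R5.] If the node is a flagged root or has received \msg{down}: send \msg{up} on the upward link with the least label. If there is none, send \msg{down} to the flagged child with the least label.
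\item[R6.] If \msg{up} is recorded and the node is a non-root: send \msg{up} to the parent. If \msg{up} is recorded and the node is a root that has applied R4 and is not flagged: set $c:=i+1$.
\end{enumerate}
\end{varalgorithm}

\begin{remark}\label{rem:wireless}
The items \msg{join} and \msg{value} are the same on all links. They can therefore be broadcast, with repeated copies ignored, and each is then sent in at most $\lambda$ steps. A node sends at most six other items per level. Appendix~\ref{app:main} shows that there are $O(\log n)$ levels and that $\lambda$ runs through powers of two below $4l$. Hence, if a broadcast counts as one transmission, the total is also $O(nl\log n)$.
\end{remark}

\subsection{Operation over Dynamic Graphs}

Fix a slot length. A node enters each level at most once, and does so after its parent. The following definition therefore makes sense.

\begin{defn}
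The nodes that ever enter level $i$, with their parent links, form disjoint rooted trees, called the \emph{trees of level $i$}. A tree is \emph{complete} if its root applies R2. A root is \emph{promoted} if it sets $c:=i+1$.
\end{defn}

Each level has three stages, and a higher level overrides it wherever the higher level arrives.

\noindent\underline{Stage 1:} The roots grow trees. A root whose tree reaches depth $R_i$ is promoted at once. There are few such trees, because each contains many nodes. This rule keeps the low levels short.

\noindent\underline{Stage 2:} Each remaining tree computes its ratio and compares it with the ratios of the adjacent trees.

\noindent\underline{Stage 3:} A tree that sees a larger ratio gives up and hands a single token to one such neighbor. A tree is promoted if it sees no larger ratio and receives a token.

The token is what copes with anonymity. Promoting every tree that sees no larger ratio would not suffice, since almost all trees may be tied. With the token, each winner is matched to its own loser, and there is a winner whenever two ratios differ.

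\vspace{.15cm}\noindent
\textbf{Comparison with Previous Works.}
The algorithm of \cite{RHJ22} also stops with several groups of equal ratio, and we take this stopping condition from it. Its groups merge through random walks, which is where \eqref{eq:old} comes from. Its predecessor \cite{RHJ21} is deterministic and takes polynomial time on static digraphs. Other exact methods for static anonymous networks use linear iterations with real-valued messages \cite{SH07} or local averaging \cite{KKB94,HOT11}. Their time bounds are at least linear in $n$.

Anonymous nodes can also exchange their entire views of the network \cite{YK96}. Hendrickx \cite{Hen14} showed that views of depth $O(D\log(2n/D))$ determine the views of all depths. Theorem~\ref{thm:main} attains this order of time with short messages and with stopping. Dereniowski, Kosowski and Paj\k{a}k \cite{DKP15} showed that this depth may be needed to distinguish two nodes of one graph. Such nodes have the same $q^*$, so Theorem~\ref{thm:time} requires a different construction. Like theirs, it ends by subdividing links.

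For anonymous dynamic networks that are jointly connected over any $T$ steps, Di Luna and Viglietta compute averages in $O(Tn)$ steps with long messages \cite{DV22}, and give $O(Tn^3)$ algorithms with short messages \cite{DV23}. The recent work \cite{OneBit} takes $O(nd)$ steps with short messages, given a bound $d$ on the broadcast time. These results need neither recurrent links nor labels, and ours do not extend to their models. Under Assumptions~\ref{as:rec} and~\ref{as:lab}, we replace their polynomial dependence on $n$ by a logarithmic one. Broadcasting over recurrent links is studied in \cite{CFMS}.

Several ingredients of Algorithm~\ref{alg:round} are classical. Levels go back to \cite{GHS83}, and raising the level of a deep tree to \cite{Awe87}. Repeatedly thinning out candidates was used on anonymous rings in \cite{ASW88}. The closest algorithm we know is the deterministic election of Kutten et al.\ \cite{KPPRT15}, which grows competing trees in static networks with IDs. It takes $O(D\log n)$ rounds and $O(m\log n)$ messages. On static networks our bounds are at least as good, without IDs.

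Random bits allow anonymous nodes to draw IDs \cite{AM94}. Together with knowledge of the neighbors' IDs, they also allow fewer than $m$ messages in static networks \cite{KKT15,GP18,IKM26}. The lower bounds of Section~\ref{sec:lower} make no claim about those models.

\subsection{Convergence of Algorithm~\ref{alg:main}}

We first bound the number of levels. The bound must also hold for executions that are disrupted by a slot length that is too small.

\begin{lemma}\label{lem:roots}
Consider an execution of Algorithm~\ref{alg:round} on at most $n$ nodes, in which nodes may start late or stop early and messages may be lost. At most $(2/3)^in$ nodes enter level $i$ as roots. Hence no level exceeds $\log_{3/2}n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:roots}.
\end{proof}

The next lemma treats an undisturbed execution.

\begin{lemma}\label{lem:static}
Run Algorithm~\ref{alg:round} on the connected graph $\mathcal G$, with all links known and every item received in the round after it is sent. Suppose that the first node starts in round $0$, and that each node starts no later than the round in which it first receives an item. Let
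\begin{equation}\label{eq:T}
 T=\big\lceil D\,\big(243+11\log_{3/2}(n/D)\big)\big\rceil .
\end{equation}
After round $T$, every node has $Y/Z=q^*$ and no item is sent.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rec} and~\ref{as:lab} hold, and let every node follow Algorithm~\ref{alg:main}, which is deterministic and uses none of $n$, $m$, $D$, $l$. Then:
\begin{enumerate}
\item[(i)] the problem is solved by step
\[
 l+8l(T+2)=O\big(lD\log(2n/D)\big);
\]
\item[(ii)] each link carries $O(\log n\log l)$ messages, so there are $O(m\log n\log l)$ transmissions in total;
\item[(iii)] each message has $O(b+\log n+\log\log(2l))$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem covers every sequence of graphs that satisfies Assumption~\ref{as:rec}, including one chosen by an adversary who watches the execution.

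\section{Optimality Results}\label{sec:lower}

We assess the algorithm through lower bounds rather than simulations. The first matches Theorem~\ref{thm:main}(i) up to a constant factor.

\begin{theorem}\label{thm:time}
There is a constant $\gamma>0$ with the following property. Let $l\ge2$ and $\bar n\ge\bar D\ge9$ be integers. Consider any deterministic algorithm under Assumption~\ref{as:lab}. Its messages may have any length, and its nodes may know $l$, $\bar n$ and $\bar D$. Then there is a network satisfying Assumption~\ref{as:rec}, with $n\le\bar n$, $D\le\bar D$, $z_j=1$ and $y_j\in\{0,1\}$, in which some node holds a wrong fraction at a step
\[
 k\ge\gamma\,l\bar D\log(2\bar n/\bar D).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

The second shows that Theorem~\ref{thm:main}(ii) is optimal up to logarithmic factors, and that the labels are needed.

\begin{theorem}\label{thm:other}
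Consider deterministic anonymous algorithms without global knowledge that solve the problem in finite time on every network satisfying Assumption~\ref{as:rec}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:lab}, for every such algorithm and every connected nominal graph, there are a sequence of graphs and an input that force at least $m/2$ transmissions. This holds even if a broadcast counts as one transmission.
\item[(ii)] If link labels are valid only for the current step, no such algorithm exists.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\section{Conclusions and Future Directions}

Over synchronous undirected networks with recurrent links, exact allocation with transmission stopping needs no IDs, random bits or global parameters. It suffices that nodes recognize their own links. For deterministic anonymous algorithms, the worst-case time is $\Theta(lD\log(2n/D))$, and it is attained with short messages and a nearly optimal number of transmissions.

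We do not know whether the factor $\log n\log l$ in the number of transmissions can be removed without losing time. Directed networks would need new ideas, since Algorithm~\ref{alg:round} uses each tree link in both directions.

\appendices

\section{Proof of Lemma~\ref{lem:roots}}\label{app:roots}

Let $N_i$ be the number of nodes that enter level $i$ as roots. Clearly $N_0\le n$. Every root of level $i+1$ is a root of level $i$ that was promoted by R1 or by R6.

If a root is promoted by R1, its tree contains a node of depth $R_i$, and hence more than $R_i$ nodes. The trees of level $i$ are disjoint, so there are at most $n/R_i$ such roots.

Suppose that a root is promoted by R6. It is not flagged. Tracing its \msg{up} back along tree links, we reach a node of its tree that received an \msg{up} sent under R5. In any tree, R5 is applied only along one path, which starts at a flagged root, and only the last node of that path sends \msg{up} under R5. Thus each flagged root accounts for at most one such item, and this item enters one tree. The roots promoted by R6 therefore map injectively to flagged roots. These two sets of roots are disjoint, so at most $N_i/2$ roots are promoted by R6.

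By induction, and since $R_i\ge6(3/2)^i$,
\[
 N_{i+1}\le\frac{N_i}2+\frac n{R_i}
 \le\Big(\frac12+\frac16\Big)\Big(\frac23\Big)^in
 =\Big(\frac23\Big)^{i+1}n .
\]
Every level that is entered has a root, which gives the last claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

\emph{Spreading of levels.} A node sends \msg{join} on all links when it enters a level. So if a node has level at least $i$ in some round, its neighbors have level at least $i$ in the next round. All nodes thus have level at least $i$ within $D$ rounds of the first node that does. A child enters its level exactly one round after its parent. It follows that every tree has depth at most $D$.

\emph{Correctness.} By Lemma~\ref{lem:roots} there is a highest level $I\le\log_{3/2}n$. Every node enters it and stays there, so its trees partition $\mathcal V$. No root of level $I$ is promoted. Hence no node of level $I$ has depth $R_I$, since its \msg{deep} would reach the root. Every node therefore applies R2, R3 and R4 at level $I$, and stores the totals $(Y,Z)$ of its tree.

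Suppose that the ratios of these trees are not all equal. As $\mathcal G$ is connected, some tree has an upward link, so its root is flagged. A tree with a flagged root sends \msg{up} into a tree of strictly larger ratio. If that tree also has a flagged root, we repeat the argument. The ratios increase, so we end at a tree that receives \msg{up} and whose root is not flagged. By R6 this root is promoted, which is a contradiction.

So all trees of level $I$ satisfy $Y=qZ$ for one number $q$. Adding these equations gives $q=q^*$.

\emph{Duration of a level.} Each level $0,\dots,I$ has a root. Let $t_i$ be the last round in which a node enters level $i$ as a root. All nodes start by round $D$, so $t_0\le D$. Fix $i$, and write $t=t_i$ and $r=\min\{R_i,D\}$. We claim that every promotion from level $i$ occurs by round $t+6r+4$.

A promotion by R1 needs a node of depth $R_i$, and then $r=R_i$. That node enters by round $t+r$, and the promotion occurs by round $t+2r$.

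Consider next a complete tree. Each \msg{child} arrives together with the corresponding \msg{join}, so a node that applies R2 has waited for all its children. Thus all nodes of the tree apply R2, and its depth is at most $r$. Only complete trees send \msg{value}, and an upward link leads to a complete tree. Hence R3--R6 involve only complete trees.

A rule is applied as soon as its condition holds, unless the node has left the level, in which case it is never applied. So those of the following events that occur in a complete tree meet these deadlines.
\begin{itemize}
\item Its nodes enter by round $t+r$. Their neighbors have level at least $i$ one round later, so the \msg{join} items of level $i$ arrive by round $t+r+2$.
\item The sums move up one link per round, so the root applies R2 and R3 by round $t+2r+2$.
\item Its nodes apply R3 by round $t+3r+2$. Since this holds in every complete tree, every \msg{value} of level $i$ arrives by round $t+3r+3$.
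\item The root applies R4 by round $t+4r+3$.
\item An \msg{up} sent under R5 arrives by round $t+5r+4$, and R6 is applied by round $t+6r+4$.
\end{itemize}
This proves the claim. As $r\ge1$, we get $t_{i+1}\le t_i+6r+5\le t_i+11r$ for $i<I$.

At level $I$ all trees are complete. By the same deadlines, all nodes have entered it, stored their final pair and sent their last item by round $t_I+11\min\{R_I,D\}$. The execution therefore ends by round
\[
 D+11\sum_{i=0}^{I}\min\{R_i,D\}.
\]
Since $R_i\le7(3/2)^i$, the terms with $(3/2)^i\le D$ add up to at most $21D$. The other terms have $D<(3/2)^i\le n$. There are at most $1+\log_{3/2}(n/D)$ of them, and each is at most $D$. The total is at most \eqref{eq:T}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Slot lengths.} By Assumption~\ref{as:rec}, every link is active before step $l$, and also at least once in any $2l$ consecutive steps. Step~2 of Algorithm~\ref{alg:main} doubles $\lambda$ only if a link was inactive for $\lambda$ consecutive steps, so only if $\lambda<2l$. Step~3 produces values below $2l$, and Step~1 only copies values. Hence every slot length is a power of two below $4l$. The slot length of a node never decreases.

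\emph{Proof of (i).} Let $\Lambda[k]$ be the largest slot length in the network at the end of step $k$. Suppose that $\Lambda$ first takes the value $\lambda$ at step $k_0$ and still has it at step
\begin{equation}\label{eq:k1}
 k_1=\max\{l,\;k_0+(T+2)\lambda\}.
\end{equation}
We show that $\Lambda$ then never changes again, and that the problem is solved by step $k_1$.

First, every link is active before step $\lambda$. Otherwise some link is first active at a step $k$ with $\lambda\le k<l$. Its endpoints have slot lengths at most $\lambda$, so Step~3 gives them a slot length greater than $k\ge\lambda$. This contradicts $\Lambda[k_1]=\lambda$. Rounds with slot length $\lambda$ take place at steps $k\ge\lambda$, so in these rounds the nodes know all their links.

Second, up to step $k_1$ no node that holds $\lambda$ increases it. So every item queued with slot length $\lambda$, in a slot that ends by step $k_1$, is sent within that slot. By Step~1, its receiver holds $\lambda$ once the item arrives. By Step~4, the receiver processes it at the beginning of the next slot.

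Third, a node resets when it acquires the value $\lambda$, whether by Step~1, 2 or~3. From then on it ignores messages with smaller slot lengths and executes a round at every positive multiple of $\lambda$.

Up to step $k_1$, the rounds with slot length $\lambda$ are therefore the beginning of an execution as in Lemma~\ref{lem:static}. Its round $0$ takes place by step $k_0+\lambda$, so the slot of its round $T$ ends by step $k_1$. At that point all nodes hold $\lambda$, store $q^*$ and have empty queues. By the lemma, later rounds produce no items and leave the fractions equal to $q^*$. No new link can appear, so Steps~1--3 never reset a node again. This proves the assertion.

Thus each value of $\Lambda$ is replaced by the step \eqref{eq:k1}, or else the problem is solved by that step. The values of $\Lambda$ are distinct powers of two below $4l$, so their sum is less than $8l$. The problem is therefore solved by step $l+8l(T+2)$.

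\emph{Proof of (ii) and (iii).} Fix any slot length. The rounds executed with it form an execution of Algorithm~\ref{alg:round} in which nodes may start late or stop early and messages may be lost. By Lemma~\ref{lem:roots}, it has at most $1+\log_{3/2}n$ levels. In each level, a node sends $O(1)$ items on each link. There are $O(\log l)$ slot lengths, and every message contains an item. This gives (ii).

A message contains $\log\lambda$ and the $O(1)$ items of one round. An item contains a type, a level, and possibly a bit, a depth below $n$, or a pair of sums over distinct nodes. This gives (iii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\emph{Schedule and indistinguishability.} Let all links be active at the last step of each window of length $l-1$, and none at other steps. Assumption~\ref{as:rec} then holds on any connected graph, and exactly $r$ exchanges of messages take place before step $r(l-1)$.

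Call two nodes, possibly in different networks, \emph{$0$-equivalent} if they have the same input and the same set of labels. Call them \emph{$r$-equivalent} if they are $0$-equivalent and, for each label, their links with that label have equal labels at the far ends and lead to $(r-1)$-equivalent nodes. By induction on $r$, under a deterministic algorithm $r$-equivalent nodes have the same state through step $r(l-1)$. It therefore suffices to find two admissible networks with different $q^*$ and a pair of $r$-equivalent nodes, where $r=\Omega(\bar D\log(2\bar n/\bar D))$.

\emph{Words.} Take a directed multigraph with a start vertex $o$ and two states $0$ and $1$. There is one arc from $o$ to each state. Each state has two loops and one arc to the other state. Fix an even $t\ge4$. For $\beta\in\{0,1\}$, let $W_\beta$ be the set of walks with $t$ arcs from $o$ to $\beta$. We call them \emph{words}. The \emph{load} of a word is the state reached by its first arc. Since
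\[
 \begin{pmatrix}2&1\\1&2\end{pmatrix}^{t-1}
 =\frac12\begin{pmatrix}3^{t-1}+1&3^{t-1}-1\\3^{t-1}-1&3^{t-1}+1\end{pmatrix},
\]
both $W_0$ and $W_1$ have $3^{t-1}$ words, and their total loads differ by one.

\emph{Moves.} The number of two-arc walks with given endpoints is $3$ from $o$ to a state, $4$ between different states, and $5$ between equal states. In each case, both states occur as the middle vertex. Fix a cyclic order on each of these sets of walks.

For $1\le j\le t-1$, \emph{block $j$} of a word consists of its arcs $j$ and $j+1$. A \emph{move} $g$ is given by a parity and by a number $c_j\in\{0,\dots,4\}$ for every block $j$ of that parity. It replaces each such block by the walk with the same endpoints that comes $c_j$ places later in the cyclic order. Blocks of one parity are disjoint and keep their endpoints, so $g$ permutes $W_0$ and permutes $W_1$. The number of moves is $M\le2\cdot5^{t/2}$. We need two properties.

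(a) \emph{Any $u\in W_\beta$ can be turned into any $v\in W_\beta$ by two moves.} An even move makes the states after arcs $2,4,\dots,t-2$ equal to those of $v$. Every odd block then has the same endpoints as in $v$. The odd blocks cover all arcs, so an odd move produces $v$.

(b) \emph{If two words agree in their first $j$ arcs, then their images under $g$ agree in their first $j-1$ arcs, and so do their images under $g^{-1}$.} Indeed, the blocks that lie within the first $j$ arcs are changed in the same way. Among these $j$ arcs, only arc $j$ can belong to a block that extends further.

\emph{Networks.} Let $s=\lfloor\bar D/3\rfloor\ge3$. The network $\Gamma_\beta$ has a node for each word of $W_\beta$. For each word $u$ and each move $g$, we join $u$ to $g(u)$ by a path with $s$ links and $s-1$ new interior nodes. The graph is simple because $s\ge3$.

The path has label $(g,+)$ at $u$ and label $(g,-)$ at $g(u)$. At its interior nodes, the forward link has label $+$ and the backward link has label $-$. All capacities are $1$, and no data are stored initially. A word has the load defined above, and an interior node has load $0$.

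Both networks have the same number of nodes,
\[
 3^{t-1}\big(1+M(s-1)\big)\le 3^{t-1}\cdot2\cdot5^{t/2}s\le7^ts .
\]
Their total loads differ, so their values of $q^*$ differ. By (a), any two words are within distance $2s$, and every interior node is within distance $s/2$ of a word. So both diameters are at most $3s\le\bar D$.

Choose $u\in W_0$ and $u'\in W_1$ that agree in their first $t-1$ arcs. Follow the same sequence of at most $(t-2)s$ labels from $u$ and from $u'$. At all times the two walks are both at words, or at the same position on paths of the same move, and they see the same labels. Between consecutive visits to words, either both leave the path at the end where they entered it, or both apply the same $g$ or $g^{-1}$. The second case takes at least $s$ links, so it happens at most $t-2$ times. By (b), words visited at the same time agree in their first arc and so have the same load. Hence $u$ and $u'$ are $(t-2)s$-equivalent.

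\emph{Parameters.} If $\bar n\ge7^4s$, let $t$ be the largest even integer with $7^ts\le\bar n$. Then
\[
 t-2\ge\frac{t+2}3>\frac13\log_7\frac{\bar n}s\ge\frac13\log_7\frac{3\bar n}{\bar D}.
\]
Since $s\ge\bar D/4$, the number $r=(t-2)s$ is large enough.

If $\bar n<7^4s$, then $\log(2\bar n/\bar D)=O(1)$. Take two identically labelled paths with $\bar D$ nodes and unit capacities. Let all loads be $0$, except for load $1$ at the last node of one path. The first nodes are $(\bar D-2)$-equivalent, which suffices. \hfill$\square$

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

Both parts use the standard device of crossing two idle links; see, for example, \cite{KPPRT15}.

\emph{Proof of (i).} Partition the links into matchings, and activate the matchings cyclically, one per step. Each transmission, even a broadcast, then uses at most one link. Take two inputs with different values of $q^*$.

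Suppose that some matching contains a link $\{u,v\}$ that is never used under the first input and a link $\{u',v'\}$ that is never used under the second. Take disjoint copies of the network, one with each input. Replace these two links by $\{u,v'\}$ and $\{u',v\}$, keeping their labels and their active steps. By induction on $k$, every node behaves as before. The component containing $u$ and $v'$ satisfies Assumption~\ref{as:rec}, yet these two nodes end with different fractions. This is a contradiction.

So for each matching, all of its links are used under one of the two inputs. Hence one input uses at least $m/2$ links.

\emph{Proof of (ii).} Take two networks with different values of $q^*$, consisting of the permanently active links $\{u,v\}$ and $\{u',v'\}$, respectively. Let the problem be solved in both by step $K\ge1$.

Combine them into one network. At steps $k\equiv K\pmod{K+1}$ its links are $\{u,v'\}$ and $\{u',v\}$. At all other steps they are the original ones. Assumption~\ref{as:rec} holds with $l=K+2$, and the nominal graph is a four-cycle.

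Every node has exactly one active link at every step, which we always present under the same label. Nothing differs before step $K$, and no node transmits from step $K$ on. Every node thus behaves as in its original network, and $u$ and $u'$ keep different fractions forever. \hfill$\square$

\end{document}
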